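# Minimax Risk of Bézier Simplex Fitting with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bézier simplex describes the Pareto set of an $M$-objective problem from $N$ noisy solutions. The solutions can be sampled *all at once*, with uniformly random weights, or from a *skeleton*, that is, from subproblems with few objectives. We determine the minimax risk of both strategies for analytic strongly convex problems. The Pareto set need not be polynomial, and $M$ may grow with $N$. There is a transition at $M\asymp\log N$. Below it, both risks are $N^{-1+o(1)}$. For $\log N\ll M\le N^{o(1)}$, the best risk attainable from all-at-once samples is $N^{-1/2+o(1)}$. An explicit Bézier simplex fitted to skeleton samples still attains $N^{-1+o(1)}$, the rate for estimating a single solution, using subproblems with $O(\log^3N)$ objectives. For $M$ up to a small power of $N$, the logarithm of its excess over $1/N$ is of optimal order among all adaptive designs. We also show that uniform accuracy $\varepsilon$ on the whole Pareto set costs $(eM/s)^{\Theta(s)}$ samples, where $s=\log(1/\varepsilon)\le M$. The lower bounds hold already for quadratic objectives.

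## 1 Introduction

Let $f_1,\dots,f_M$ be strongly convex functions on a convex set $X\subseteq\mathbb R^L$, to be minimized simultaneously in the Pareto sense. The Pareto set is the image of the *solution map*
$$b(t)=\arg\min_{x\in X}\sum_{m=1}^M t_mf_m(x),$$
where $t$ runs over the standard simplex. Each face of the simplex is mapped onto the Pareto set of the corresponding subproblem [11, 18]. One value of $b$ costs one optimization run. The basic questions are therefore how many values are needed and where to take them.

Kobayashi et al. [13] proposed fitting a Bézier simplex, either all at once or skeleton by skeleton, and proved a qualitative approximation theorem. Tanaka et al. [21] computed the asymptotic risks of the two fittings when $M$ is fixed and the truth is a Bézier simplex of known degree. In that setting the risks differ by a constant factor. They left open the case where the model cannot represent the truth, which is the usual situation even for quadratic objectives. Later work gives stability bounds for optimizing a Bézier simplex directly [19], rates for polynomial solution paths with one parameter [7], and rates for Pareto sets whose objectives are estimated from data [23]. These results do not determine how the best sampling strategy depends on $M$.

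The general regression literature suggests that the choice of design should gain little. Active sampling does not improve Hölder rates [4]. Independent samples are nearly optimal for anisotropic holomorphic classes [1]. For optimally weighted least squares, the noise term in the error bound is the model dimension divided by $N$ [5]. Optimal mixture designs for the average prediction variance are known mainly in low degree [10]. The closest result concerns uniform samples on high-dimensional spheres, where kernel regression meets a polynomial barrier [8] and has minimax exponents that oscillate above $1/2$ [17].

We show that all-at-once sampling of a Pareto set meets the same barrier, and that skeleton sampling removes it. The main results are the following.

- Subproblems with $O(\log(1/\varepsilon))$ objectives determine the whole Pareto set to accuracy $\varepsilon$, for all $M$ and $L$ (Theorem 1).
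- The minimax exponent under all-at-once sampling falls from $1$ to $1/2$ when $M$ passes $\log N$ (Theorem 2).
- A new skeleton estimator has risk $N^{-1+o(1)}$ on both sides of this transition. A lower bound for all adaptive designs matches the order of the $o(1)$ term when $M\le N^c$ (Theorem 3).
- The sample complexity for uniform error is polynomial in $M$, with an exponent of order $\log(1/\varepsilon)$ (Theorem 4).

Section 2 defines the problem, and Section 3 states and compares the risks. Section 4 gives two examples, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Problem definition

Let $M\ge2$ and $\Delta=\{t\in\mathbb R^M: t_m\ge0,\ \sum_m t_m=1\}$. The $(K-1)$-*skeleton* of $\Delta$ consists of the points with at most $K$ nonzero coordinates. We write $U$ for the uniform distribution on $\Delta$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(U)$ norm of a function or the operator norm of a matrix.

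### 2.1 Bézier simplex

Let $\mathbb N_k^M$ be the set of nonnegative integer vectors $d$ with $\sum_m d_m=k$, and put
$$n_k=|\mathbb N_k^M|=\binom{M+k-1}{k},\qquad \beta_d(t)=\binom kd t^d .$$
A *Bézier simplex* of degree $k$ is a map $\sum_d p_d\beta_d$ with control points $p_d\in\mathbb R^L$. Its coordinates range over the space $\mathcal P_k$ of polynomials of degree at most $k$ on $\Delta$, which has dimension $n_k$. Let $\Pi_k$ be the orthogonal projection of $L^2(U)$ onto $\mathcal P_k$. The *Bernstein operator*
$$B_kg=\sum_{d\in\mathbb N_k^M}g(d/k)\,\beta_d$$
uses only values of $g$ on the $(k-1)$-skeleton. Operators act coordinatewise on vector-valued maps.

### 2.2 Analytic strongly convex problems

Fix $\kappa\ge100$. A problem belongs to $\mathcal F(M,L)$ if there is a compact convex set $X_0\subset\{x\in\mathbb R^L:|x|\le\kappa\}$ with the following properties. Here $\Omega=\{z\in\mathbb C^L:\operatorname{dist}(z,X_0)<1\}$ and $X=\Omega\cap\mathbb R^L$.

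1. Each $f_m$ is holomorphic on $\Omega$ and real on $X$, and $|\nabla f_m|\le\kappa$ on $\Omega$.
2. $\nabla^2f_m\succeq I$ on $X$.
3. For every $t\in\Delta$, the minimizer $b(t)$ exists and lies in $X_0$.

After rescaling, every real-analytic strongly convex problem on $\mathbb R^L$ satisfies these conditions for some $\kappa$.

### 2.3 The $\ell_2$-risk

As in [21], we observe $t_n$ and $x_n=b(t_n)+\varepsilon_n$ for $n=1,\dots,N$, with independent noise $\varepsilon_n\sim\mathcal N(0,\sigma^2I_L)$. The risk of an estimator $\hat b$ is
$$R_N=\mathbb E\|\hat b-b\|^2 .$$
We fix the total noise variance $\tau^2=\sigma^2L>0$.

Let $R^{\rm AAO}_N(M,L)$ be the minimax risk over $\mathcal F(M,L)$ when the $t_n$ are independent with law $U$ and the estimator is arbitrary. Let $R^{\rm opt}_N(M,L)$ be the minimax risk when the design is also arbitrary, possibly randomized and adaptive. When the arguments are omitted, we mean the supremum over $L$ for the given $M$.

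Positive constants $c,C$ depend only on $\kappa$ and $\tau$ and may change from line to line. Theorems 2 and 3 assume $N\ge N_0(\kappa,\tau)$. Put
$$\ell=\log N,\qquad \rho=\log\Big(e+\frac M\ell\Big),\qquad J=\max\Big\{1,\min\Big(M,\frac\ell\rho\Big)\Big\},\qquad \Phi=J\log\frac{e\ell}{J}.$$
Then $1\le J\le\ell$ and $\Phi\ge\max\{J,\log(e\ell)\}$. Moreover, $e^{\Phi}=N^{o(1)}$ whenever $M/\ell\to0$ or $M/\ell\to\infty$.

## 3 Minimax risk of Bézier simplex fitting

Both strategies rely on an approximation theorem whose constants do not involve $M$ or $L$.

**Theorem 1.** *For integers $1\le h\le D$ there are $D$ degrees $k_l\le K:=\lfloor8D^3/h^2\rfloor$ and real weights $\gamma_l$, depending only on $h$ and $D$, such that*
$$1\le\Gamma:=\sum_l|\gamma_l|\le2D\,(2eD/h)^{2h}$$
*and $\mathcal B=\sum_l\gamma_lB_{k_l}$ is the identity on $\mathcal P_D$. There is $c_0=c_0(\kappa)>0$ such that every problem in $\mathcal F(M,L)$ satisfies*
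$$\sup_\Delta|b-\mathcal Bb|\le C\,\Gamma e^{-c_0D}.$$

The proof is in Appendix A. Taking $h=\lceil\theta D\rceil$ with a small constant $\theta$ gives
$$K\le CD,\qquad\Gamma\le Ce^{c_0D/2},\qquad\sup_\Delta|b-\mathcal Bb|\le Ce^{-c_0D/2}.\tag{1}$$

Extrapolation of Bernstein polynomials goes back to Butzer [3]. In statistics it appears as the generalized jackknife [12], including in high dimension [14]. The use of Chebyshev-like integer nodes to keep extrapolation weights small appears in [16].

### 3.1 All-at-once sampling

Define
$$\psi=\max_{j\ge0}\ \min\Big\{\frac{n_j}N,\frac1{n_j}\Big\}.$$
If $j_*$ is the largest $j$ with $n_j\le\sqrt N$, then $\psi=\max\{n_{j_*}/N,\ 1/n_{j_*+1}\}$. Since $n_{j+1}\le Mn_j$, we have
$$(MN)^{-1/2}\le\psi\le N^{-1/2}.$$

**Theorem 2.** *If $M\le8\ell$, then $R_N^{\rm AAO}\le e^{C\Phi}/N$. If $M\ge8\ell$, then*
$$e^{-CJ}\psi\le R_N^{\rm AAO}\le e^{C\Phi}\psi,$$
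*and the lower bound holds for quadratic objectives. For $M\ge8\ell$ we also have $R_N^{\rm AAO}(M,2M)\ge\ell^{-CJ}\psi$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix D.

### 3.2 Skeleton sampling

Fix $h\le D$ as in Theorem 1, and fix a degree $j$. The *extrapolated skeleton fitting* draws each sample independently as follows.

1. Draw an index $l_n$ with probabilities $|\gamma_l|/\Gamma$, and put $k(n)=k_{l_n}$.
2. Draw $d_n$ uniformly from $\mathbb N^M_{k(n)}$.
3. Observe $x_n$ at $t_n=d_n/k(n)$.

All $t_n$ lie in the $(K-1)$-skeleton. They are points of Scheffé's simplex lattices [20]. The output is the Bézier simplex of degree $j$
$$\hat b=\frac\Gamma N\sum_{n=1}^N\operatorname{sgn}(\gamma_{l_n})\;n_{k(n)}\;x_n\;\Pi_j\beta_{d_n}.\tag{2}$$
The number of control points may exceed $N$.

**Theorem 3.**

*(a) For all $M$, the parameters can be chosen so that $K\le C\ell^3/J^2$ and the estimator (2) satisfies*
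$$R_N\le e^{C\Phi}/N$$
*for every $L$ and every problem in $\mathcal F(M,L)$. Another choice gives $K\le C\ell$ and $R_N\le CN^{-c}$.*

*(b) For all $M$ we have $R_N^{\rm opt}\ge c/N$. If $M\le N^c$, then*
$$R_N^{\rm opt}\ge c\,e^{c\Phi}/N .$$
*Both lower bounds hold for quadratic objectives.*

Part (a) is proved in Appendix B and part (b) in Appendix E. When $M/\ell\to\infty$, we have $K=O(\ell\rho^2)=o(M)$. Each optimization run then involves a vanishing fraction of the objectives.

### 3.3 All-at-once vs skeleton

Theorems 2 and 3 give the following worst-case risks.

| Number of objectives | All-at-once, best estimator | Skeleton fitting (2) |
|---|---|---|
| $M=o(\log N)$ | $N^{-1+o(1)}$ | $N^{-1+o(1)}$ |
| $\log N\ll M\le N^{o(1)}$ | $N^{-1/2+o(1)}$ | $N^{-1+o(1)}$ |
| $M\asymp N^a$, $0<a<1$ | $N^{-1/2-\operatorname{dist}(1/2,\,a\mathbb Z)+o(1)}$ | $(\log N)^{O(1/a)}/N$ |

In the second row, skeleton sampling squares the risk, although the risk is measured under $U$ and the skeleton has $U$-measure zero. The last assertion of Theorem 2 shows that this gap occurs with only $2M$ decision variables, provided that $\log M/\log\log N\to\infty$. The all-at-once exponents in the third row are those found on spheres in [17].

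At the transition $M\asymp\log N$, Theorem 3 places $R_N^{\rm opt}$ between $N^{-1+c'}$ and $N^{-c'}$ for some $c'>0$. Thus the hardest number of objectives for the $\ell_2$-risk is of order $\log N$.

### 3.4 Uniform error

For large $M$, the measure $U$ gives little weight to extreme trade-offs, so we also consider the worst point of the simplex. Let $N_\infty(\varepsilon,M)$ be the least sample size with which, for every $L$, some adaptive procedure achieves $\mathbb E\sup_\Delta|\hat b-b|^2\le\varepsilon^2$ on $\mathcal F(M,L)$.

**Theorem 4.** *Let $\varepsilon\le c$, $s=\log(1/\varepsilon)$ and $M\ge s$. Then*
$$(eM/s)^{cs}\le N_\infty(\varepsilon,M)\le(eM/s)^{Cs}.$$
*The upper bound uses only subproblems with at most $Cs$ objectives. The lower bound holds for quadratic objectives.*

The proof is in Appendix F.

## 4 Examples

### 4.1 The location problem

For the location problem [15] with $f_m(x)=|x-p_m|^2/2$, we have $b(t)=\sum_mt_mp_m$. Suppose that $M$ divides $N$. Observe each vertex $N/M$ times and average. The risk is
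$$\sum_m\mathbb E[t_m^2]\,\frac{M\tau^2}N=\frac{2M}{M+1}\cdot\frac{\tau^2}N .$$
All-at-once least squares has asymptotic risk $M\tau^2/N$ [21].

The reason for the gap is that $t_m$ equals $1$ at a vertex, but is typically of order $1/M$ under $U$. A coefficient can therefore be measured where its effect is much larger than where the risk is evaluated. The estimator (2) does this for all orders of interaction at once.

### 4.2 A true Bézier simplex

Suppose that $b$ is a Bézier simplex of degree $D$ with $|b|\le\kappa$, and take $h=j=D$. Then (2) is unbiased, and the variance bound (4) in Appendix B gives $R_N\le C^D/N$ for all $M$ and $N$. The asymptotic risk of all-at-once least squares is $\tau^2\binom{M+D-1}{D}/N$ [21].

## 5 Conclusion

Skeleton sampling improves the exponent of the minimax risk once the number of objectives is much larger than $\log N$, and no estimator based on uniform weights can close the gap. The analysis covers Pareto sets that no Bézier simplex represents exactly.

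Several questions remain. We determine $\log(NR_N^{\rm opt})$ only up to constants, so the exact exponent at $M\asymp\log N$ is open. The constants depend poorly on $\kappa$. Except for the last assertion of Theorem 2, the lower bounds allow $L$ to be much larger than $M$, and smaller $L$ may permit better rates. Finally, the weights $t_n$ are observed here, and we do not claim that the inductive least-squares fitting of [13] attains these rates.

## A Proof of Theorem 1

**Lemma A.1.** *For every $D$ there is a Bézier simplex $p$ of degree $D$ with $\sup_\Delta|b-p|\le Ce^{-c_0D}$.*

*Proof.* Let $\bar t$ be the barycenter, fix $t\in\Delta$, and put $r=1/(16\kappa)$. We first show that
$$g_t(z)=b(\bar t+z(t-\bar t))$$
extends holomorphically to the $r^2$-neighborhood of $[0,1]$ in $\mathbb C$, with $|g_t|\le\kappa+1$.

Put $F(x,z)=\sum_m(\bar t_m+z(t_m-\bar t_m))\nabla f_m(x)$. For $s\in[0,1]$, let $x_0=g_t(s)$ and $H=\partial_xF(x_0,s)$. Then $F(x_0,s)=0$ and $\|H^{-1}\|\le1$. Cauchy's estimates give
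$$|F(x_0+y,s)-Hy|\le2\kappa|y|^2\qquad(|y|\le1/2).$$
Also $|F(x,z)-F(x,s)|\le2\kappa|z-s|$. Hence $\Psi_z(y)=y-H^{-1}F(x_0+y,z)$ satisfies
$$|\Psi_z(y)|\le4\kappa r^2=r/4\qquad(|y|\le r,\ |z-s|<r^2).$$
By Cauchy's estimate, $\Psi_z$ is a $\frac12$-contraction of the ball $|y|\le r/2$. Its fixed point $y(z)$ is a uniform limit of iterates starting from $0$. It is therefore holomorphic in $z$, and real for real $z$. For $z\in[0,1]$, strong convexity gives $x_0+y(z)=g_t(z)$. The local extensions agree on overlaps by the identity theorem.

The implicit function theorem shows that $b$ is smooth near $\bar t$. So the $i$-th Taylor coefficient of $g_t$ at $0$ is a homogeneous polynomial of degree $i$ in $t-\bar t$.

We now map a disc into the neighborhood, a device familiar from [2]. Put
$$a=r^2/2,\qquad q=1-e^{-1/a},\qquad\varphi(w)=-a\log(1-qw),$$
and define $R>1$ by $qR=1-e^{-1-1/a}$. Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|w|\le R$ we have $-a\le\operatorname{Re}\varphi\le1+a$ and $|\operatorname{Im}\varphi|\le a\pi/2$. Thus $\varphi(w)$ is at distance less than $r^2$ from $[0,1]$.

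Write $g_t(\varphi(w))=\sum_iA_i(t)w^i$. Since $\varphi(0)=0$, each $A_i$ is a polynomial of degree at most $i$. Cauchy's estimate gives $|A_i(t)|\le(\kappa+1)R^{-i}$. Finally $b(t)=\sum_iA_i(t)$, so we may take $p=\sum_{i\le D}A_i$ and $c_0=\log R$. ∎

*Proof of Theorem 1.* We have $B_kg(t)=\mathbb E\,g((Y_1+\dots+Y_k)/k)$, where the $Y_i$ are independent random vertices with mean $t$. Let $g$ be a monomial of degree $i$, with $1\le i\le D$. Expand it and group the terms by which of the $i$ sample indices coincide. A partition with $s$ blocks has weight
$$k(k-1)\cdots(k-s+1)/k^i .$$
This is a polynomial in $1/k$ of degree less than $D$. Its constant term is $1$ if $s=i$ and $0$ otherwise. Thus, for $g\in\mathcal P_D$, the value $B_kg(t)$ is a polynomial in $1/k$ of degree less than $D$ with constant term $g(t)$.

It follows that, for any $D$ distinct degrees, the Lagrange weights
$$\gamma_l=\prod_{i\ne l}(1-k_i/k_l)^{-1}$$
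make $\mathcal B$ the identity on $\mathcal P_D$. In particular $\Gamma\ge1$. Each $B_k$ is a contraction for the supremum norm, so Lemma A.1 gives $\sup|b-\mathcal Bb|\le(1+\Gamma)Ce^{-c_0D}$.

It remains to choose the degrees. Index them by $l=h,\dots,n$, where $n=h+D-1\le2D$, and set
$$k_n=1,\qquad k_{l-1}=\lceil k_l\,l^2/(l-1)^2\rceil .$$
The $k_l$ strictly decrease in $l$, and $h^2k_h\le\sum_{l=h}^nl^2\le8D^3$. Since $l^2k_l$ is nonincreasing, we have $|1-k_i/k_l|\ge|1-l^2/i^2|$. Now
$$\prod_{1\le i\le n,\ i\ne l}\Big|1-\frac{l^2}{i^2}\Big|^{-1}=\frac{2\,(n!)^2}{(n-l)!\,(n+l)!}\le2 .$$
Removing the factors with $i<h$ gives
$$|\gamma_l|\le2\prod_{i<h}\frac{n^2}{i^2}\le2\Big(\frac{n^h}{h!}\Big)^2\le2\Big(\frac{2eD}h\Big)^{2h}.\qquad∎$$

## B Upper bounds in Theorems 2 and 3

The next lemma shows that the variance of (2) is governed by the degrees and not by the number of control points. Its proof uses the spectrum of the Bernstein–Durrmeyer operator, due to Derriennic [6]. We include the short computation.

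**Lemma B.1.** *For $k\ge1$ and $j\ge0$,*
$$n_k\sum_{d\in\mathbb N_k^M}\|\Pi_j\beta_d\|^2\le\min\Big\{\binom{k+j}j,\ n_k\Big\},\qquad\|(I-\Pi_j)B_kb\|^2\le\frac{\kappa^2}{n_{j+1}}\binom k{j+1}.$$

*Proof.* Give $\mathbb N_k^M$ the uniform probability measure, and let $Sy=\sum_dy_d\beta_d\in L^2(U)$. Then $T=SS^*$ is given by $Tg=n_k\sum_d\langle g,\beta_d\rangle\beta_d$.

The function $n_k\beta_d$ is the density, with respect to $U$, of the Dirichlet law with parameters $d_m+1$. Write $(x)_i$ for the rising factorial. For a monomial $t^a$ of degree $i$,
$$Tt^a=\frac{\mathbb E\prod_m(d_m+1)_{a_m}}{(k+M)_i},\qquad d\sim\text{Multinomial}(k,t).$$
By the formula for multinomial factorial moments, this equals $\lambda_it^a$ plus terms of lower degree, where
$$\lambda_i=\frac{k(k-1)\cdots(k-i+1)}{(k+M)_i}\le\min\Big\{1,\ \frac1{n_i}\binom ki\Big\}.$$
Since $T$ is self-adjoint, it acts as $\lambda_i$ on $\mathcal P_i\ominus\mathcal P_{i-1}$, a space of dimension at most $n_i$. The $\lambda_i$ are nonincreasing.

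The first quantity in the lemma is $\operatorname{tr}(\Pi_jT\Pi_j)$. It is at most $\sum_{i\le j}\binom ki\le\binom{k+j}j$. It is also at most $\operatorname{rank}T=n_k$. The second bound follows from $\|(I-\Pi_j)S\|^2=\lambda_{j+1}$ and $|b|\le\kappa$. ∎

The estimator (2) has mean $\Pi_j\mathcal Bb$. Theorem 1 and Lemma B.1 bound its bias:
$$\|b-\Pi_j\mathcal Bb\|^2\le C\Gamma^2\Big[e^{-2c_0D}+\frac1{n_{j+1}}\binom K{j+1}\Big].\tag{3}$$
The summands of (2) are independent, and $\mathbb E[\,|x_n|^2\mid l_n,d_n]\le\kappa^2+\tau^2$. Bounding their variances by second moments gives
$$\mathbb E\|\hat b-\Pi_j\mathcal Bb\|^2\le\frac{\Gamma^2(\kappa^2+\tau^2)}N\min\Big\{\binom{K+j}j,\ n_K\Big\}.\tag{4}$$

*Proof of Theorem 3(a).* Take $D=\lceil\max(1,1/c_0)\,\ell\rceil$ and $h=\lceil J\rceil$. Then $e^{-2c_0D}\le1/N$ and $K\le C\ell^3/J^2$. Using $\Phi\ge\max\{J,\log(e\ell)\}$, we get
$$\Gamma\le e^{C\Phi},\qquad\binom{K+i}i\le(C\ell^3/J^3)^{25J}\le e^{C\Phi}\quad\text{for }0\le i\le24J.\tag{5}$$

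If $M\le8\ell$, then $\rho\le3$ and so $M\le24J$. Take $j=K$. The binomial coefficient in (3) vanishes, and $n_K=\binom{K+M-1}{M-1}\le e^{C\Phi}$.

If $M\ge8\ell$, then $2.3\le\rho\le2\log(M/\ell)$ and $J\rho\ge\ell$. Consequently
$$n_i\ge(M/i)^i\ge e^{i\rho/2}\qquad(1\le i\le\ell).\tag{6}$$
Take $j=\lceil2J\rceil$, which is at most $\ell$ for large $N$. Then $n_{j+1}\ge N$ and $j+1\le4J$.

In both cases, (3)–(5) give $R_N\le e^{C\Phi}/N$.

For the second assertion, use the choice (1) with $j=K$. Since $\binom{2K}K\le4^K$, we obtain $R_N\le C(e^{-c_0D}+e^{CD}/N)$. Now take $D=\lceil c\ell\rceil$ with $c$ small. ∎

*Proof of the upper bounds in Theorem 2.* Let $(q_i)$ be an orthonormal basis of $\mathcal P_j$, and put
$$\hat b=\frac1N\sum_nx_n\sum_iq_i(t_n)\,q_i .$$
Under uniform sampling, this estimator has mean $\Pi_jb$ and variance at most $(\kappa^2+\tau^2)n_j/N$. Its squared bias is at most the right side of (3), with the parameters used in (5).

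For $M\le8\ell$, take $j=K$. For $M\ge8\ell$, inequality (6) with $i=\lfloor J\rfloor+1$ shows that
$$j_*+1\le2J\le\ell\le M/8.\tag{7}$$
Taking $j=j_*$ gives a risk of at most $e^{C\Phi}(n_{j_*}/N+1/n_{j_*+1})$. ∎

## C Tools for the lower bounds

The first tool is a form of Assouad's argument [22].

**Lemma C.1.** *Let $\nu$ be a probability measure on $\Delta$. Let $u:\Delta\to\mathbb R^p$ and $\phi:\Delta\to\mathbb R^A$ be continuous, and suppose that the Gram matrix of the coordinates of $\phi$ in $L^2(\nu)$ is at least $\xi I$. For $V\in\{\pm1\}^{p\times A}$, put*
$$b_V=(u,\ a\,p^{-1/2}V\phi).$$
*Assume that:*

1. *at least $7/8$ of the $b_V$ are solution maps of problems in $\mathcal F(M,2p)$;*
2. *the design satisfies $\mathbb E_V\sum_n|\phi(t_n)|^2\le NQ$ for every $V$;*
3. *$a^2\le\tau^2A/(8NQ)$.*

*Then every estimator has $\mathbb E\|\hat b-b_V\|^2_{L^2(\nu)}\ge a^2\xi A/8$ on one of these problems.*

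*Proof.* Let $b_{\hat V}$ be a member of the family nearest to $\hat b$. Let $\mathrm{err}$ be the fraction of entries in which $\hat V$ and $V$ differ. Then
$$\|\hat b-b_V\|_{L^2(\nu)}^2\ge\tfrac14\|b_{\hat V}-b_V\|_{L^2(\nu)}^2\ge a^2\xi A\cdot\mathrm{err}.$$

Here $\sigma^2=\tau^2/(2p)$. By the chain rule, flipping one entry in column $\alpha$ changes the law of the data by a Kullback–Leibler divergence of
$$4a^2\tau^{-2}\,\mathbb E_V\sum_n\phi_\alpha(t_n)^2 .$$
This also holds for adaptive designs. The average over entries and over $V$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Thus $\mathbb E\,\mathrm{err}\ge1/4$ for uniform $V$.

The inadmissible $V$ contribute at most $1/8$ to this mean. Hence some admissible $V$ has $\mathbb E_V\,\mathrm{err}\ge1/8$. ∎

**Lemma C.2.** *Let $G_1,\dots,G_M$ be symmetric $p\times p$ matrices of norm at most $1/2$. Let $|u_0|=1$, and let $W$ be a $p\times p$ matrix with $\|W\|\le1$. Put*
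$$u(t)=\Big(I-\sum_mt_mG_m\Big)^{-1}u_0 .$$
*Then $|u|\le2$, and $(u,Wu)$ is the solution map of a quadratic problem in $\mathcal F(M,2p)$.*

*Proof.* Take
$$f_m(u,v)=4u^\top(I-G_m)u-8u_0^\top u+(v-Wu)^\top(v-Wu),$$
and let $X_0$ be the ball of radius $3$. The Hessians lie between $I$ and $16I$. The gradients on $\Omega$ have norm at most $16\cdot4+8$. The minimizer of the weighted sum is $(u(t),Wu(t))$, which lies in $X_0$. ∎

The next estimate is of the standard Kahane–Salem–Zygmund type [9].

**Lemma C.3.** *Consider a multilinear form $\sum\pm\,y^0_{i_0}\cdots y^j_{i_j}$ on $(\mathbb C^p)^{j+1}$, with independent random signs on a fixed set of index tuples. With probability at least $7/8$, its modulus on unit vectors is at most $C^{j+1}\sqrt p$.*

*Proof.* Take a $\frac12$-net of the real unit sphere with at most $5^p$ points. For fixed real unit vectors, Hoeffding's inequality bounds the probability that the modulus exceeds $x$ by $2e^{-x^2/2}$. By a union bound, with probability at least $7/8$ the modulus is at most $C\sqrt{(j+1)p}$ on all tuples from the net. Passing to the real sphere, and then to complex vectors, costs a factor $2^{j+1}$ each time. ∎

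Finally, we pair the objectives. Put
$$\mu=\max\{1,\lfloor(M-1)/2\rfloor\},\qquad\delta_i=t_{2i-1}-t_{2i}\quad(1\le i\le\mu).$$
Then $M/4\le\mu\le M/2$. For $S\subseteq\{1,\dots,\mu\}$, write $\delta^S=\prod_{i\in S}\delta_i$. Under $U$, the law of $\delta$ is invariant under permutations and sign changes.

**Lemma C.4.** *If $|S|=j\ge1$, the density of $(\delta_i)_{i\in S}$ under $U$ is at least $(cM)^j$ on $[-\frac1{4M},\frac1{4M}]^j$. In particular, $\|\delta^S\|^2\ge(c/M)^{2j}$.*

*Proof.* For $M=2$, the variable $\delta_1$ is uniform on $[-1,1]$. For $M\ge3$, the $2j$ coordinates involved have density
$$\frac{(M-1)!}{(M-1-2j)!}\,(1-x)^{M-1-2j},$$
where $x$ is their sum. On $[0,\frac1{2M}]^{2j}$ we have $x\le j/M\le1/2$. The density there is at least $((M-1)/e)^{2j}e^{-2j}$.

Given $|\delta_i|\le\frac1{4M}$, the values of $t_{2i}$ that keep both coordinates of the pair in $[0,\frac1{2M}]$ form an interval of length at least $\frac1{4M}$. Integrating over these intervals proves the lemma. ∎

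## D Lower bounds in Theorem 2

**A quadratic family.** Fix $0\le j\le\mu$. Let $\mathbb R^p$ have an orthonormal basis $e_S$ indexed by the subsets of $\{1,\dots,\mu\}$ of size at most $j$. Define $H_ie_S=e_{S\triangle\{i\}}$ if $|S\triangle\{i\}|\le j$, and $H_ie_S=0$ otherwise. Each $H_i$ is symmetric with norm at most $1$.

Apply Lemma C.2 with $u_0=e_\emptyset$, with $G_{2i-1}=H_i/2$ and $G_{2i}=-H_i/2$, and with the remaining $G_m$ equal to zero. Let
$$\phi_S=\langle u,e_S\rangle\quad(|S|=j),\qquad A=\binom\mu j\le p .$$
By the Neumann series, $\phi_S$ is a sum over walks from $\emptyset$ to $S$, where a step in direction $i$ contributes a factor $\delta_i/2$. Every term is $\delta^S$ times a positive multiple of a squared monomial, and there are $j!$ shortest walks. Therefore
$$|\phi_S|\ge2^{-j}j!\,|\delta^S|,\qquad|\phi|^2\le4.\tag{8}$$

The function $\phi_S$ is odd in $\delta_i$ for $i\in S$ and even in the other $\delta_i$. Suppose that the law of $\delta$ under $\nu$ is invariant under permutations and sign changes. Then the $\phi_S$ are orthogonal in $L^2(\nu)$ and have a common squared norm $\xi$.

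By the bilinear case of Lemma C.3, $\|V\|\le C\sqrt p$ for at least $7/8$ of the sign matrices. So Lemma C.2 verifies the first assumption of Lemma C.1 whenever $a\le c$. Taking $a^2=c\min\{1,A/(NQ)\}$, we obtain a quadratic problem on which
$$\mathbb E\|\hat b-b\|^2_{L^2(\nu)}\ge c\,\xi A\,\min\Big\{1,\frac A{NQ}\Big\}.\tag{9}$$

**Uniform sampling.** Take $\nu=U$. For the uniform design we may take $Q=A\xi$, so (9) becomes $c\min\{A\xi,A/N\}$. For $j=0$ this is $c/N$.

For $j\ge1$ we have
$$A\ge(M/4j)^j,\qquad(M/j)^j\le n_j\le(2eM/j)^j .$$
Lemma C.4 and (8) give $\xi\ge(cj/M)^{2j}$. Hence $A\ge c^jn_j$ and $A\xi\ge c^j/n_j$, and
$$R_N^{\rm AAO}\ge c^{j+1}\min\{1/n_j,\ n_j/N\}.$$
By (7), both $j=j_*$ and $j=j_*+1$ are allowed and are at most $2J$. This proves $R_N^{\rm AAO}\ge e^{-CJ}\psi$.

**The case $L=2M$.** Now take $p=M$, $u(t)=t$ and $\phi_S=\delta^S$ for $|S|=j$. These functions are orthogonal, with a common squared norm $\xi\ge(c/M)^{2j}$.

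Regard $g=aM^{-1/2}V\phi$ as a polynomial map on $\mathbb C^M$. If $a\le c^{j+1}$, Lemma C.3 shows that $|g|\le1/4$ on the complex ball of radius $4$ for at least $7/8$ of the $V$. For such $V$, put
$$f_m(u,v)=4(u-e_m)^\top(u-e_m)+(v-g(u))^\top(v-g(u)),$$
where $e_m$ is the $m$-th vertex of $\Delta$. Let $X_0$ be the ball of radius $2$.

On $\Omega$, Cauchy's estimates give $|g'(u)y|\le|y|/4$ and $|g''(u)[y,y]|\le|y|^2/2$. So the gradients have norm less than $100$. At a real point, the Hessian in the direction $(y,w)$ is
$$8|y|^2+2|w-g'y|^2-2\langle v-g,\ g''[y,y]\rangle\ \ge\ 4|y|^2+2|w-g'y|^2\ \ge\ |y|^2+|w|^2 .$$
The solution map is $(t,g(t))=b_V(t)$.

Lemma C.1 now gives a risk of at least $c^{j+1}\min\{A\xi,A/N\}$. Here $A\ge c^jn_j$ and, for $j\le\ell$, $A\xi\ge(c/\ell^2)^j/n_j$. Taking $j=j_*$ and $j=j_*+1$ completes the proof of Theorem 2. ∎

## E Lower bounds in Theorem 3

Inequality (9) with $j=0$ and $Q=1$ gives $R_N^{\rm opt}\ge c/N$. For the finer bound, we first show that quadratic problems can imitate trigonometric functions.

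**Lemma E.1.** *There is $\eta_0>0$ with the following property. Let $1\le j\le\omega$. Let each coordinate of $\phi:\Delta\to\mathbb R^A$ have the form $\prod_{i\in S}\sin(\omega_i\delta_i)$, with $|S|=j$ and $|\omega_i|\le\omega$. Suppose that the Gram matrix in $L^2(U)$ is at least $\xi I$, that $|\phi|^2\le Q$ on $\Delta$, and that*
$$\omega+\log(A/\xi)\le\eta_0\ell .$$
*Then $R_N^{\rm opt}\ge cA^2\xi/(NQ)$, already for quadratic objectives.*

*Proof.* Note that $\xi\le\min\{1,Q\}$, and put $Z=e^\omega A/\xi$. Each coordinate of $\phi$ is an average of $2^j$ functions $\pm g(\langle y,t\rangle)$, where $g(z)$ is $\sin\omega z$ or $\cos\omega z$ and $\max_m|y_m|\le1$.

We approximate $g$ by a rational function with real poles. For $r=1,\dots,n$, let $s_r=(n+r)/(8n)$, and put $q(z)=\prod_r(1-s_rz)$. Let $P$ be the Taylor polynomial of $gq$ at $0$ of degree $n-1$. On $|z|=4$ we have $|gq|\le e^{4\omega}2^n$, and on $[-1,1]$ we have $q\ge(3/4)^n$. Cauchy's estimates give
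$$|g-P/q|\le2e^{4\omega}(2/3)^n\ \text{ on }[-1,1],\qquad|P|\le e^{4\omega}4^n\ \text{ on }|z|\le8 .$$
In partial fractions,
$$\frac{P(z)}{q(z)}=\sum_r\frac{h_r}{1-s_rz},\qquad h_r=\frac{P(1/s_r)}{\prod_{i\ne r}(1-s_i/s_r)} .$$
The denominator of $h_r$ has modulus at least $(r-1)!\,(n-r)!/(2n)^{n-1}\ge(4e)^{-n}$. Thus $|h_r|\le e^{4\omega}(16e)^n$.

Choose $n=\lceil C\log Z\rceil$ so that the approximation error is at most $\frac12\sqrt{\xi/A}$. Replacing each $g$ by $P/q$ turns $\phi$ into a map $\tilde\phi$ with $|\tilde\phi-\phi|\le\frac12\sqrt\xi$. Its Gram matrix is at least $\xi I/4$, and $|\tilde\phi|^2\le4Q$.

In Lemma C.2, take $p=A2^jn$ coordinates, one for each occurrence of a pair $(y,r)$. Let $G_m$ be diagonal with entries $s_ry_m$, and let $u_0=p^{-1/2}(1,\dots,1)$. The coordinates of $u(t)$ are then $p^{-1/2}(1-s_r\langle y,t\rangle)^{-1}$. Hence $\tilde\phi=W_0u$ for a matrix with $\|W_0\|\le Z^C$.

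Put $a^2=\tau^2A/(32NQ)$. For every $V$, the matrix $W=ap^{-1/2}VW_0$ satisfies
$$\|W\|\le a\sqrt A\,Z^C\le\tau Z^{C+2}/\sqrt N\le1,$$
provided that $\eta_0$ is small and $N$ is large. Lemmas C.2 and C.1, applied to $\tilde\phi$, give the result. ∎

It remains to find $\phi$ with $A^2\xi/Q\ge e^{c\Phi}$. Fix a small constant $\eta\le\min\{1,\eta_0/2\}$.

**Case $M\le\eta\ell$.** Put $\omega=\eta_0\ell/2$, $j=\mu$ and $s=\lfloor\omega/(4\pi M)\rfloor$. Take the $A=s^\mu$ functions
$$\prod_{i=1}^\mu\sin(4\pi Mk_i\delta_i),\qquad1\le k_i\le s .$$
They are orthogonal for Lebesgue measure on the cube of Lemma C.4, with squared norm $(4M)^{-\mu}$. We may therefore take $\xi=c_1^\mu$, with an absolute constant $c_1\le1$, and $Q=A$.

If $\eta$ is small, then $s\ge\max\{c_1^{-2},(e\ell/M)^{1/2}\}$. It follows that $j\le\omega$ and
$$\log(A/\xi)\le2\mu\log s\le Ms\le\omega .$$
So Lemma E.1 applies. Since $J\le M\le\ell$ and $x\log(e\ell/x)$ increases on $(0,\ell]$,
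$$A^2\xi/Q=(c_1s)^\mu\ge s^{\mu/2}\ge(e\ell/M)^{M/16}\ge e^{\Phi/16}.$$

**Case $\eta\ell<M\le N^c$.** Put $\omega=\eta\ell$ and $j=\lfloor\theta J\rfloor$, where $\theta\le\min\{\eta,1/4\}$ is a small constant. If $c$ is small in terms of $\theta$ and $N$ is large, then $2/\theta\le J\le\ell/\rho$. Thus $1\le\theta J/2\le j\le\min\{\mu,\omega\}$.

Take the $A=\binom\mu j$ functions
$$\phi_S=\prod_{i\in S}\sin(\omega\delta_i),\qquad|S|=j .$$
They are orthogonal by parity. Since $\omega\le M$, Lemma C.4 allows $\xi=(c_2\omega/M)^{2j}$, with an absolute constant $c_2$. Using $\sin^2x\le|x|$ and $\sum_i|\delta_i|\le1$, we get
$$|\phi|^2\le\frac1{j!}\Big(\sum_i\sin^2(\omega\delta_i)\Big)^j\le\Big(\frac{e\omega}j\Big)^j=:Q .$$

Next, $A/\xi\le(CM/j)^{3j}$, and $j\le\theta\ell/\rho\le M$. The function $x\log(CM/x)$ increases for $x\le M$ when $C\ge e$. For small $\theta$ we therefore have
$$\log\frac A\xi\le\frac{3\theta\ell}\rho\log\frac{CM\rho}{\theta\ell}\le3\theta\ell\Big(2+\log\frac C\theta\Big)\le\frac{\eta_0\ell}2 .$$
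So Lemma E.1 applies. Finally, $A\ge(M/4j)^j$ gives, again for small $\theta$,
$$\frac{A^2\xi}Q\ge\Big(\frac{c_2^2\,\omega}{16e\,j}\Big)^j\ge\Big(\frac{e\ell}J\Big)^j\ge e^{\theta\Phi/2}.\qquad∎$$

## F Proof of Theorem 4

**Upper bound.** Use (1) with $D=\lceil Cs\rceil$, so that
$$\sup_\Delta|b-\mathcal Bb|\le\varepsilon/2,\qquad K\le Cs,\qquad\Gamma\le e^{Cs}.$$
The operator $\mathcal B$ reads $b$ at $P\le Dn_K\le(eM/s)^{Cs}$ points of the $(K-1)$-skeleton. Observe each point $r=\lceil4P\Gamma^2\tau^2/\varepsilon^2\rceil$ times, and apply $\mathcal B$ to the averages.

The expected maximum of the squared errors of these averages is at most $P\tau^2/r$. Hence
$$\mathbb E\sup_\Delta|\hat b-b|^2\le\varepsilon^2/2+2\Gamma^2P\tau^2/r\le\varepsilon^2 .$$
The sample size is $Pr\le(eM/s)^{Cs}$.

**Lower bound.** Take the quadratic family of Appendix D with $j=\lfloor s/4\rfloor\le\mu$. Let $\nu$ be uniform on the points that put weight $1/j$ on one member of each of $j$ distinct pairs. This measure has the required symmetries.

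The chosen pairs form a given set $S$ with probability $1/A$, and then $|\delta^S|=j^{-j}$. So (8) gives $\xi A\ge(2e)^{-2j}\ge\varepsilon$. By (8) again, $Q=4$ is valid for every design.

The supremum norm dominates the $L^2(\nu)$ norm. By (9), a procedure with error $\varepsilon$ must therefore satisfy
$$\varepsilon^2\ge c\,\varepsilon\min\{1,A/N\}.$$
For small $\varepsilon$, this forces
$$N\ge cA/\varepsilon\ge c\,e^s(M/s)^j\ge(eM/s)^{s/5}.\qquad∎$$
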